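\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\R{\mathbb R}\def\E{\mathbb E}\def\Z{\mathbb Z}\def\PP{\mathbb P}
\def\G{\mathcal G}\def\K{\mathcal K}\def\Q{\mathcal Q}\def\V{\mathcal V}\def\N{\mathcal N}
\def\bj{\mathbf j}\def\bs{\mathbf s}
\def\M{\widehat{M_T^2}}
\def\tr{\operatorname{tr}}
\def\dto{\stackrel{d}{\to}}

\begin{document}
\title{Testing for white noise in functional time series with $8/3$ moments: a sharp limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bagchi, Characiejus and Dette estimate the $L^2$-distance of a functional time series from white noise by sums of products of periodograms. Their central limit theorem assumes summable cumulants of all orders. We prove asymptotic normality under moments of order $8/3$ and projective dependence conditions, after subtracting an explicit linear term which vanishes for white noise. This yields the limit law under the null hypothesis and under alternatives. The exponent $8/3$ cannot be lowered, even for independent observations. For stationary ergodic martingale differences, with no mixing assumption, we give necessary and sufficient conditions for the original limit theorem. It fails exactly when the volatility is too persistent or has a periodic component. Both effects can be removed without a tuning parameter, and $8/3$ is again the smallest exponent for which the resulting statistic is always asymptotically normal.
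\end{abstract}

\section{Introduction}

White noise tests are often applied to data which are uncorrelated but dependent and heavy-tailed, such as financial returns. For tests which combine a growing number of squared autocovariances, the theory covers such data poorly. \citet{hong} treats independent and identically distributed (i.i.d.) observations with four moments, and the extensions to dependent data by \citet{shao} and \citet{xw} use eight. Statistics built from products of unsmoothed periodograms go back at least to \citet{mil}. They have been analysed mainly for linear processes [see \citet{dc}, \citet{fms} and \citet{dkv}].

For functional data, \citet{bcd} estimate the minimal distance $M_0^2$ between the spectral density operator and a constant operator by a statistic $\M$ of the latter type. Their main theorem states that $\sqrt T(\M-M_0^2)$ is asymptotically normal. It assumes that all moments exist and that the cumulants of every order are summable, as does the related result of \citet{vcd} for locally stationary series. Four moments suffice for the lag-window test of \citet{cr}, whose limit law is derived for i.i.d.\ data. They also suffice for the theory of quadratic forms in \citet{vd}, which does not cover the quartic form $\M$. Other approaches include the bootstrap test of \citet{zhang}, the quantile-based test of the i.i.d.\ hypothesis of \citet{lss} and the high-dimensional test of \citet{cjqy}. We are not aware of a limit theorem for $\M$, or for its scalar versions with nonlinear dependence, which allows an infinite fourth moment.

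In this paper we determine how many moments the estimator needs. The answer under the null hypothesis is $8/3$. Under alternatives, any further requirement comes from a single explicit sample mean. For martingale differences we dispense with all quantitative assumptions on the dependence and characterize the series for which the limit theorem of \citet{bcd} holds. The main tool is a weak-type inequality for martingale sums indexed by the solutions of $s_1+s_4\equiv s_2+s_3 \pmod T$, which holds at the critical exponent (Lemma~\ref{key}).

Several known ideas enter the proofs. We use the martingale decomposition of \citet{hannan}, a stopping argument in the manner of \citet{leng}, and Lindeberg's method for multilinear forms, developed for independent variables by \citet{rotar} and \citet{npr}. The fact that averages over additive quadruples are governed by eigenfunctions is familiar in ergodic theory [see \citet{hk}].

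Section~\ref{sec2} fixes the notation and Section~\ref{sec3} states the results. Section~\ref{sec4} verifies the assumptions for nonlinear models and gives examples. The proofs follow in Sections~\ref{sec6} and~\ref{sec7}.

\section{Notations and preliminaries}\label{sec2}

Let $H\neq\{0\}$ be a real separable Hilbert space, for instance $L^2([0,1],\R)$. We identify $H\otimes H$ with the Hilbert--Schmidt operators through $x\otimes y=\langle\cdot,y\rangle x$, and extend $\otimes$ bilinearly to complex vectors. All Hilbert space norms are written $\|\cdot\|$. The transpose and the adjoint of $A$ are $A^\top$ and $A^*$. For a trace class operator we put $\|A\|_\circ^2=\|A\|^2+|\tr A|^2$. This is the Hilbert norm of the pair $(A,\tr A)$, and $\|x\otimes y\|_\circ\le\sqrt2\|x\|\|y\|$. For a random element $\xi$ and a family $x=(x_c)$ we write
\[
\|\xi\|_q=(\E\|\xi\|^q)^{1/q},\qquad \|\xi\|_{\circ,q}=(\E\|\xi\|_\circ^q)^{1/q},\qquad |x|_q=\Big(\sum_c\|x_c\|^q\Big)^{1/q}.
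\]

Let $\vartheta$ be an invertible, measure preserving and ergodic map of the probability space, and let $\G_t=\vartheta^{-t}\G_0$ be an increasing filtration with $\G_{-\infty}=\bigcap_t\G_t$. Put $\E_t=\E(\cdot\mid\G_t)$ and $P_t=\E_t-\E_{t-1}$. A sequence is called stationary if $\xi_t=\xi_0\circ\vartheta^t$. We observe $X_0,\dots,X_{T-1}$ from a stationary adapted $H$-valued sequence. Every strictly stationary ergodic series has such a representation. The statistics of Section~\ref{sec3} do not change if a constant is added to the data, so we assume $\E X_0=0$.

For Hilbert-valued martingale differences, Burkholder's inequality gives
\begin{equation}\label{burk}
\Big\|\sum_{t=1}^nd_t\Big\|_q^{\min(q,2)}\le C_q\sum_{t=1}^n\|d_t\|_q^{\min(q,2)},\qquad1<q<\infty.
\end{equation}
If $(d_t)$ is stationary, $d_0\in L^q$ and $1<q<2$, then $\|\sum_{t=1}^nd_t\|_q=o(n^{1/q})$. This follows by approximation with bounded martingale differences.

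For an integrable Hilbert-valued $\xi$ and $\lambda\in[0,2\pi)$, the Fourier--Bohr coefficient
\[
\xi[\lambda]=\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}e^{-i\lambda t}\,\xi\circ\vartheta^t
\]
exists in $L^1$ by the mean ergodic theorem. It equals $\E(\xi\bar\chi)\chi$ if there is an eigenfunction $\chi$ with $\chi\circ\vartheta=e^{i\lambda}\chi$ and $|\chi|=1$, and it is zero otherwise. In particular its norm is not random. Let $\K$ be the $\sigma$-field generated by the eigenfunctions. Their linear span is dense in $L^2(\K)$, and $\E(\xi\mid\K)=0$ if and only if all $\xi[\lambda]$ vanish. If $\xi\in L^{4/3}$ is $\G_m$-measurable, then $\xi-\E_{-\infty}\xi=\sum_{a\le m}P_a\xi$, and \eqref{burk} shows that
\begin{equation}\label{tail}
(\E_{-\infty}\xi)[\lambda]=\xi[\lambda]\quad\text{for all }\lambda .
\end{equation}

Our basic assumption is the condition of \citet{hannan} in $L^{8/3}$:
\begin{enumerate}
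\item[(A)] $X_0\in L^{8/3}$, $\E_{-\infty}X_0=0$ and $\sum_{j\ge0}\|P_0X_j\|_{8/3}<\infty$.
\end{enumerate}
Under (A) we have $X_t=\sum_aP_aX_t$, and we define
\[
r_l=\E(X_l\otimes X_0),\qquad f_\omega=\frac1{2\pi}\sum_{l\in\Z}e^{-i\omega l}r_l,\qquad K_{s,t}=\sum_{a\in\Z}P_aX_s\otimes P_aX_t .
\]
Then $\E K_{s,t}=r_{s-t}$ and
\begin{equation}\label{Kbound}
\|K_{t+l,t}\|_{\circ,q}\le\sqrt2\sum_{j\ge0}\|P_0X_j\|_{2q}\|P_0X_{j+|l|}\|_{2q}.
\end{equation}
Hence $\sum_l\|r_l\|_\circ<\infty$, and the spectral density operator $f_\omega$ is well defined. We measure the fluctuations of $K$ by
\[
\kappa_{n,q}(l)=\max_{m\le n}\Big\|\sum_{t=1}^m(K_{t+l,t}-r_l)\Big\|_{\circ,q}.
\]
Finally, $\Z_T=\{0,\dots,T-1\}$, the sign $\equiv$ denotes congruence modulo $T$, and
\[
\omega_k=2\pi k/T,\qquad w_k=\cos\omega_k,\qquad \Q_T=\{\bs\in\Z_T^4:s_1+s_4\equiv s_2+s_3\}.
\]

\section{White noise testing}\label{sec3}

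The series is white noise if and only if the distance
\[
M_0^2=\int_{-\pi}^\pi\Big\|f_\omega-\frac{r_0}{2\pi}\Big\|^2d\omega=\frac1\pi\sum_{h\ge1}\|r_h\|^2
\]
vanishes. Let $\widetilde X_k=(2\pi T)^{-1/2}\sum_{t=0}^{T-1}X_te^{-i\omega_kt}$ and let $I_k=\widetilde X_k\otimes\widetilde X_{-k}$ be the periodogram. The estimator of \citet{bcd} is
\begin{equation}\label{est}
\M=2\pi\bigg[\frac2T\sum_{k=2}^{\lfloor T/2\rfloor}\langle I_k,I_{k-1}\rangle-\Big\|\frac1T\sum_{k=1}^{\lfloor T/2\rfloor}(I_k+\bar I_k)\Big\|^2\bigg].
\end{equation}
In addition to (A) we use condition (B) and either one of (C1) and (C2).
\begin{enumerate}
\item[(B)] $(X_0\otimes X_l)[\lambda]=0$ for all $l\in\Z$ and $\lambda\in(0,2\pi)$.
\item[(C1)] $\sum_l\kappa_{n,4/3}(l)^{4/3}=o(n)$ and $\sum_l|l|^{1/4}\|r_l\|_\circ<\infty$.
\item[(C2)] $\sum_j\|P_0X_j\|_4<\infty$, $\ \sup_l\|\sum_{t=1}^n(X_{t+l}\otimes X_t-r_l)\|_{\circ,2}=O(\sqrt n)$, and
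\begin{equation}\label{bias}
\sum_l\min(|l|,n)\|r_l\|_\circ^2=o(\sqrt n).
\end{equation}
\end{enumerate}
Condition (B) excludes hidden periodicities in the second order structure. It holds for every weakly mixing series and, by \eqref{tail}, whenever $\G_{-\infty}$ is trivial. Condition (C1) involves only moments of order $8/3$. Condition (C2) is a variant which allows a slower decay of dependence when four moments exist. The requirements on the decay of $r_l$ are void for white noise. Define
\[
Y_t=\frac2\pi\sum_{h\ge1}\langle r_h,X_t\otimes X_{t-h}-r_h\rangle,\qquad v_0^2=4\pi\int_{-\pi}^\pi\|f_\omega\|^4d\omega .
\]

\begin{thm}\label{main}
Assume {\rm(A)}, {\rm(B)} and one of {\rm(C1)} and {\rm(C2)}.
\begin{enumerate}[\rm(a)]
\item As $T\to\infty$,
\[
\sqrt T(\M-M_0^2)-\frac1{\sqrt T}\sum_{t=0}^{T-1}Y_t\dto N(0,v_0^2).
\]
In particular, if the series is white noise, then
\begin{equation}\label{null}
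\sqrt T\,\M\dto N(0,8\pi^2\|f_0\|^4).
\end{equation}
\item If in addition $\sum_{t=0}^{T-1}(Y_t-\eta_t)=o_P(\sqrt T)$ for some stationary square integrable martingale differences $(\eta_t,\G_t)$, then
\[
\sqrt T(\M-M_0^2)\dto N(0,v_0^2+\E\eta_0^2).
\]
\end{enumerate}
\end{thm}

\begin{remark}
Theorem~3.2 of \citet{bcd}, in the arXiv version, has two assumptions besides the existence of all moments. The first is stronger than intended. It implies $\sum_t\E\|X_t\|^2\|X_0\|^2<\infty$, hence $(\E\|X_0\|^2)^2\le\E(n^{-1}\sum_{t=1}^n\|X_t\|^2)^2\to0$, and so it forces $X_0=0$. The relevant comparison is therefore with the second assumption, the summability of all cumulants. Cumulant conditions and projective conditions are not formally nested. Theorem~\ref{main}, however, places no restriction on moments beyond order $8/3$ under (C1), or beyond order $4$ under (C2).
\end{remark}

For martingale differences we can drop (B), (C1) and (C2) and describe what happens without them. Put $\Gamma_\lambda=(X_0\otimes X_0)[\lambda]$, so that $\Gamma_0=r_0$, and define the non-random sequence
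\begin{equation}\label{sigma}
\sigma_T^2=\sum_{\lambda\in[0,2\pi)}\bigg\{2\|\Gamma_\lambda\|^4-(1-\cos T\lambda)\Big[\Big(\frac23-\frac1{2\pi^2}\Big)\|\Gamma_\lambda\|^4+\frac2{\pi^2}\|\Gamma_\lambda\Gamma_\lambda^*\|^2\Big]\bigg\}.
\end{equation}
The series converges if $X_0\in L^{8/3}$, by \eqref{HY} below. With the sample mean $\bar X$ and $g_{st}=\langle X_s-\bar X,X_t-\bar X\rangle$, let
\[
B_T=\Big|\frac1T\sum_{t=0}^{T-1}g_{tt}e^{i\omega_t}\Big|^2,\qquad
\hat\sigma_T^2=\frac2{T^3}\sum_{\bs\in\Q_T}\big(w_{s_1-s_2}g_{s_1s_3}g_{s_2s_4}+w_{s_1-s_3}g_{s_1s_2}g_{s_3s_4}\big)^2 .
\]

\begin{thm}\label{mds}
Let $(X_t)$ be any stationary ergodic sequence of martingale differences with $0<\E\|X_0\|^{8/3}<\infty$.
\begin{enumerate}[\rm(a)]
\item The convergence \eqref{null} holds if and only if
\begin{equation}\label{iff}
\Gamma_\lambda=0\ \text{ for all }\lambda\in(0,2\pi)\qquad\text{and}\qquad\sum_{t=0}^{T-1}\|X_t\|^2e^{2\pi it/T}=o_P(T^{3/4}).
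\end{equation}
\item Whether or not \eqref{iff} holds, $\hat\sigma_T/\sigma_T\to1$ in probability and
\begin{equation}\label{piv}
\sqrt T\,\big(2\pi\M-B_T\big)\big/\hat\sigma_T\dto N(0,1).
\end{equation}
\end{enumerate}
\end{thm}

\begin{remark}
Let $u_{1-\alpha}$ be the $(1-\alpha)$-quantile of $N(0,1)$. By \eqref{piv}, the test which rejects when $2\pi\M-B_T>u_{1-\alpha}\hat\sigma_T/\sqrt T$ has asymptotic level $\alpha$ for every series in Theorem~\ref{mds}. It is consistent against all alternatives in Theorem~\ref{main}(a). Indeed, the ergodic theorem and summation by parts give $T^{-1}\sum_tY_t\to0$ and $B_T\to0$, while $\hat\sigma_T=O_P(1)$ by \eqref{young} below.
\end{remark}

The moment exponent is optimal in both theorems.

\begin{thm}\label{sharp}
Let $2\le q<8/3$.
\begin{enumerate}[\rm(a)]
\item There is a centered i.i.d.\ sequence in $L^q$ for which $\sqrt T\,\M$ is not bounded in probability.
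\item There is a non-zero stationary ergodic sequence of martingale differences in $L^q$ for which \eqref{piv} fails.
\end{enumerate}
\end{thm}

\section{Examples}\label{sec4}

Let $X_t=G(\epsilon_t,\epsilon_{t-1},\dots)$ with i.i.d.\ $\epsilon_t$, and let $\G_t=\sigma(\epsilon_s:s\le t)$. Write $X_j'$ for $X_j$ with $\epsilon_0$ replaced by an independent copy. Following \citet{wu}, put $\delta_q(j)=\|X_j-X_j'\|_q$ and $\Delta_q(l)=\sum_{j\ge l}\delta_q(j)$.

\begin{prop}\label{shift}
\begin{enumerate}[\rm(a)]
\item If $X_0\in L^{8/3}$ and $\sum_{l\ge0}\Delta_{8/3}(l)^{4/3}<\infty$, then {\rm(A)}, {\rm(B)} and {\rm(C1)} hold. It suffices that $\delta_{8/3}(j)=O(j^{-b})$ for some $b>7/4$.
\item If $X_0\in L^4$, $\Delta_4(0)<\infty$ and \eqref{bias} holds, then Theorem~\ref{main}(b) applies with $\E\eta_0^2=\sum_t\operatorname{Cov}(Y_0,Y_t)$.
\end{enumerate}
\end{prop}

The next three examples are real-valued. They can be embedded in $H$ by multiplication with a unit vector. In the first two, the $\epsilon_t$ are i.i.d.\ symmetric signs, independent of everything else.

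\begin{example}
Let $X_t=(1+\gamma_t)\epsilon_t$, where $(\gamma_t)$ is standard fractional Gaussian noise with Hurst index $b>3/4$. The sum $T^{-b}\sum_t\gamma_te^{i\omega_t}$ has a non-degenerate Gaussian limit, and $\sum_t(\gamma_t^2-1)e^{i\omega_t}=O_P(T^{2b-1})$. Hence $\sqrt TB_T\to\infty$, and Theorem~\ref{mds}(b) gives $\sqrt T\M\to\infty$ in probability. The uncorrected test thus rejects with probability tending to one, although the series is white noise and has all moments.
\end{example}

\begin{example}
Let $X_t=(1+c(-1)^{t+\upsilon})^{1/2}\epsilon_t$, where $0<c<1$ and $\upsilon$ is uniform on $\{0,1\}$. Then $\sqrt TB_T\to0$. We have $\sigma_T^2=2+2c^4$ for even $T$ and $\sigma_T^2=2+(2/3-3/\pi^2)c^4$ for odd $T$. So $\sqrt T\M$ has no limit law.
\end{example}

\begin{example}
Let $X_t=\epsilon_t+\epsilon_{t-1}$, where the $\epsilon_t$ are i.i.d.\ and symmetric with $\PP(|\epsilon_0|>x)=x^{-\alpha}$ for $x\ge1$, and $8/3<\alpha<4$. Theorem~\ref{main}(a) applies, and $\sum_tY_t=(2r_1/\pi)\sum_t(\epsilon_{t-1}^2-\E\epsilon_0^2)+O_P(\sqrt T)$. Therefore $T^{1-2/\alpha}(\M-M_0^2)$ has an $\alpha/2$-stable limit. The extra assumption in Theorem~\ref{main}(b) cannot be omitted.
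\end{example}

\section{Conclusions}

The estimation error of $\M$ splits into a sample mean, which is absent under the null hypothesis, and a quartic part, which is asymptotically normal under $8/3$ moments. For martingale differences with this moment, \eqref{iff} characterizes the validity of the original limit theorem. For general series, (C1) and (C2) are only shown to be sufficient. We have not studied the finite sample behaviour of the statistic \eqref{piv}.

\begin{thebibliography}{99}\small
\bibitem[Assani(2003)]{assani} Assani, I. (2003). \emph{Wiener Wintner Ergodic Theorems}. World Scientific.
\bibitem[Bagchi et al.(2018)]{bcd} Bagchi, P., Characiejus, V. and Dette, H. (2018). A simple test for white noise in functional time series. \emph{J. Time Ser. Anal.} 39, 54--74. arXiv:1612.04996.
\bibitem[Bourgain(1990)]{bour} Bourgain, J. (1990). Double recurrence and almost sure convergence. \emph{J. Reine Angew. Math.} 404, 140--161.
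\bibitem[Chang et al.(2026)]{cjqy} Chang, J., Jiang, Q., Qiao, X. and Yang, L. (2026). Testing for functional white noise in high dimensions. arXiv:2607.20877.
\bibitem[Characiejus and Rice(2020)]{cr} Characiejus, V. and Rice, G. (2020). A general white noise test based on kernel lag-window estimates of the spectral density operator. \emph{Econom. Stat.} 13, 175--196.
\bibitem[Deo and Chen(2000)]{dc} Deo, R. and Chen, W. (2000). On the integral of the squared periodogram. \emph{Stochastic Process. Appl.} 85, 159--176.
\bibitem[Dette et al.(2011)]{dkv} Dette, H., Kinsvater, T. and Vetter, M. (2011). Testing non-parametric hypotheses for stationary processes by estimating minimal distances. \emph{J. Time Ser. Anal.} 32, 447--461.
\bibitem[Fa\"y et al.(2002)]{fms} Fa\"y, G., Moulines, E. and Soulier, P. (2002). Nonlinear functionals of the periodogram. \emph{J. Time Ser. Anal.} 23, 523--553.
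\bibitem[Hannan(1973)]{hannan} Hannan, E. J. (1973). Central limit theorems for time series regression. \emph{Z. Wahrsch. Verw. Gebiete} 26, 157--170.
\bibitem[Hong(1996)]{hong} Hong, Y. (1996). Consistent testing for serial correlation of unknown form. \emph{Econometrica} 64, 837--864.
\bibitem[Host and Kra(2005)]{hk} Host, B. and Kra, B. (2005). Nonconventional ergodic averages and nilmanifolds. \emph{Ann. of Math.} 161, 397--488.
\bibitem[Lenglart(1977)]{leng} Lenglart, E. (1977). Relation de domination entre deux processus. \emph{Ann. Inst. H. Poincar\'e B} 13, 171--179.
\bibitem[L\'opez-Oriona et al.(2026)]{lss} L\'opez-Oriona, \'A., Sun, Y. and Shang, H. (2026). White noise testing for functional time series via functional quantile autocorrelation. arXiv:2601.09371.
\bibitem[Milh{\o}j(1981)]{mil} Milh{\o}j, A. (1981). A test of fit in time series models. \emph{Biometrika} 68, 177--187.
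\bibitem[Nourdin et al.(2010)]{npr} Nourdin, I., Peccati, G. and Reinert, G. (2010). Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. \emph{Ann. Probab.} 38, 1947--1985.
\bibitem[Nualart and Peccati(2005)]{np} Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33, 177--193.
\bibitem[Peccati and Tudor(2005)]{pt} Peccati, G. and Tudor, C. (2005). Gaussian limits for vector-valued multiple stochastic integrals. \emph{S\'eminaire de Probabilit\'es XXXVIII}, 247--262.
\bibitem[Rotar'(1979)]{rotar} Rotar', V. I. (1979). Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9, 511--530.
\bibitem[Shao(2011)]{shao} Shao, X. (2011). Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models. \emph{Econometric Theory} 27, 312--343.
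\bibitem[van Delft(2020)]{vd} van Delft, A. (2020). A note on quadratic forms of stationary functional time series under mild conditions. \emph{Stochastic Process. Appl.} 130, 4206--4251.
\bibitem[van Delft et al.(2021)]{vcd} van Delft, A., Characiejus, V. and Dette, H. (2021). A nonparametric test for stationarity in functional time series. \emph{Statist. Sinica} 31, 1375--1395.
\bibitem[Veraar and Yaroslavtsev(2019)]{vy} Veraar, M. and Yaroslavtsev, I. (2019). Pointwise properties of martingales with values in Banach function spaces. \emph{High Dimensional Probability VIII}. arXiv:1803.11063.
\bibitem[Wu(2005)]{wu} Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.
\bibitem[Xiao and Wu(2011)]{xw} Xiao, H. and Wu, W. B. (2011). Asymptotic inference of autocovariances of stationary processes. arXiv:1105.3423.
\bibitem[Zhang(2016)]{zhang} Zhang, X. (2016). White noise testing and model diagnostic checking for functional time series. \emph{J. Econometrics} 194, 76--95.
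\end{thebibliography}

\section{Proof of Theorems \ref{main} and \ref{mds}}\label{sec6}

\subsection{A decomposition of the estimator}

For a residue $h$ modulo $T$, and with sums over $s,t\in\Z_T$, define
\begin{align*}
\hat r_h&=\frac1T\sum_{s-t\equiv h}X_s\otimes X_t,& N_h&=\frac1T\sum_{s-t\equiv h}(X_s\otimes X_t-K_{s,t}),\\
\hat c_h&=\frac1T\sum_{s-t\equiv h}e^{i\omega_s}\langle X_s,X_t\rangle,& N_h'&=\frac1T\sum_{s-t\equiv h}e^{i\omega_s}\tr(X_s\otimes X_t-K_{s,t}).
\end{align*}

\begin{lemma}\label{time}
If {\rm(A)} holds with $2$ in place of $8/3$, then
\[
2\pi\M=\sum_{h\not\equiv0}w_h\|\hat r_h\|^2+O_P(T^{-1}).
\]
\end{lemma}
\begin{proof}
We have $2\pi I_k=\sum_he^{-i\omega_kh}\hat r_h$ and $\hat r_{-h}=\hat r_h^\top$. Therefore
\[
\frac{4\pi^2}T\sum_{k\in\Z_T}\langle I_k,I_{k-1}\rangle=\sum_hw_h\|\hat r_h\|^2,\qquad\frac{2\pi}T\sum_{k\in\Z_T}I_k=\hat r_0 .
\]
Since $I_{-k}=\bar I_k$ and $\langle I_k,I_{k-1}\rangle$ is real, each of these sums over $k$ differs from its counterpart in \eqref{est} in at most three terms. These terms are $O_P(1)$, because $\E\|I_k\|=\|\widetilde X_k\|_2^2\le(\sum_j\|P_0X_j\|_2)^2$.
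\end{proof}

An \emph{array} is a family $D=(D^j)_{j\ge0}$ of stationary $H$-valued martingale difference sequences $(D_a^j,\G_a)_{a\in\Z}$ with $\Theta(D):=\sum_j\|D_0^j\|_{8/3}<\infty$. We set $D^j=0$ for $j<0$. The array of $X$ is $D_a^j=P_aX_{a+j}$, so that $X_s=\sum_jD_{s-j}^j$. For $\bj\in\mathbb N_0^4$ and $\bs\in\Q_T$ we always write $a_i=s_i-j_i$ and
\[
\psi=\psi(\bj,\bs)=w_{s_1-s_2}\langle D_{a_1}^{j_1},D_{a_3}^{j_3}\rangle\langle D_{a_2}^{j_2},D_{a_4}^{j_4}\rangle .
\]
Sums of $\psi$ over $(\bj,\bs)$ converge absolutely almost surely. Put
\[
U_T(D)=T^{-3/2}\sum_{a_1,\dots,a_4\text{ distinct}}\psi,\qquad W_T(D)=T^{-3/2}\sum_{a_1=a_4,\ a_2\ne a_3}\psi .
\]
To describe the variance of $U_T$, define for sequences $A^1,\dots,A^4$ in $H\otimes H$
\begin{align*}
\Lambda_T(A^1,\dots,A^4)=\frac4{T^3}\sum_{\bs\in\Q_T}\Big[&w_{s_1-s_2}^2\tr(A_{s_1}^1A_{s_3}^{3\top})\tr(A_{s_2}^2A_{s_4}^{4\top})\\
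&+w_{s_1-s_2}w_{s_1-s_3}\tr(A_{s_1}^1A_{s_2}^{2\top}A_{s_4}^4A_{s_3}^{3\top})\Big].
\end{align*}
The Cauchy--Schwarz inequality and Young's inequality $|x*y|_2\le|x|_{4/3}|y|_{4/3}$ for cyclic convolutions give
\begin{equation}\label{young}
|\Lambda_T(A^1,\dots,A^4)|\le8\prod_{i=1}^4\N_T(A^i),\qquad\N_T(A)=\Big(\frac1T\sum_{s\in\Z_T}\|A_s\|^{4/3}\Big)^{3/4}.
\end{equation}
For stationary $A$ we have $\E\N_T(A)\le\|A_0\|_{4/3}$. Let
\[
R_s^l=\sum_j\E_{-\infty}(D_{s-j}^j\otimes D_{s-j}^{j+l}),\qquad\V_T(D)=\sum_{l_1+l_4=l_2+l_3}\Lambda_T(R^{l_1},R^{l_2},R^{l_3},R^{l_4}).
\]
Since $\sum_{l\in\Z}\|R_0^l\|_{4/3}\le\Theta(D)^2$, the last series converges in probability, uniformly in $T$. The next two propositions are proved in Section~\ref{sec7}.

\begin{prop}\label{chaos}
Let $D$ be an array, and let $(\eta_t,\G_t)$ be stationary real martingale differences in $L^2$.
\begin{enumerate}[\rm(a)]
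\item Under {\rm(A)}, $|N|_4+|N'|_4=O_P(T^{-1/4})$.
\item $W_T(D)\to0$ in probability.
\item For all real $u$ and $v$,
\[
\E\exp\Big(iuU_T(D)+\frac{iv}{\sqrt T}\sum_{t=0}^{T-1}\eta_t\Big)-\E\exp\Big(-\frac{u^2|\V_T(D)|+v^2\E\eta_0^2}2\Big)\to0 .
\]
\end{enumerate}
\end{prop}

\begin{prop}\label{var}
Let $A,A^1,\dots,A^4$ be stationary $H\otimes H$-valued sequences in $L^{4/3}$.
\begin{enumerate}[\rm(a)]
\item Replacing each $A_s^i$ by $\E(A_s^i\mid\K)$ changes $\Lambda_T(A^1,\dots,A^4)$ by $o_P(1)$.
\item If $A_0$ is symmetric, then $\Lambda_T(A,A,A,A)=\sigma_T^2+o_P(1)$, where $\sigma_T^2$ is given by \eqref{sigma} with $\Gamma_\lambda=A_0[\lambda]$.
\end{enumerate}
\end{prop}

For the rest of this section $D$ is the array of $X$. The difference $X_{t+l}\otimes X_t-K_{t+l,t}$ is the sum of $D_{t+l-j}^j\otimes D_{t-j'}^{j'}$ over $j\ne j'+l$. For fixed $(j,j')$ these are stationary martingale differences in $t$, for a shifted filtration. So \eqref{burk} gives, for $q\in\{4/3,2\}$,
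\begin{equation}\label{off}
\sup_l\Big\|\sum_{t=1}^n(X_{t+l}\otimes X_t-K_{t+l,t})\Big\|_{\circ,q}\le Cn^{1/q}\Big(\sum_j\|P_0X_j\|_{2q}\Big)^2 .
\end{equation}
The remark after \eqref{burk} and dominated convergence also give $\|N_0\|=o_P(T^{-1/4})$.

\begin{lemma}\label{dec}
Under {\rm(A)},
\[
2\pi\M=\frac{U_T}{\sqrt T}+\sum_{h\not\equiv0}w_h(\|\hat r_h\|^2-\|N_h\|^2)+\sum_h(|\hat c_h|^2-|N_h'|^2)+o_P(T^{-1/2}).
\]
\end{lemma}
\begin{proof}
Grouping the terms by $s_1-s_2$, or by $s_1-s_3$, shows that
\[
T^{-2}\sum\psi=\sum_hw_h\|\hat r_h\|^2=\sum_h|\hat c_h|^2 .
\]
In the same way, the terms with $a_1\ne a_2$ and $a_3\ne a_4$ contribute $\sum_hw_h\|N_h\|^2$. The terms with $a_1\ne a_3$ and $a_2\ne a_4$ contribute $\sum_h|N_h'|^2$. Now multiply $T^{-2}\psi$ by the identity
\begin{align*}
1={}&1\{\text{all }a_i\text{ distinct}\}+1\{a_1=a_2\text{ or }a_3=a_4\}+1\{a_1=a_3\text{ or }a_2=a_4\}\\
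&+1\{a_1=a_4\text{ or }a_2=a_3\}-2\cdot1\{\text{at least three }a_i\text{ coincide}\}
\end{align*}
and sum. Since $\psi$ is invariant under the index permutation $(12)(34)$, we obtain
\[
\sum_hw_h\|\hat r_h\|^2=\frac{U_T+2W_T}{\sqrt T}+\sum_hw_h(\|\hat r_h\|^2-\|N_h\|^2)+\sum_h(|\hat c_h|^2-|N_h'|^2)+\frac{\rho_T}{T^2}.
\]
Here $\rho_T$ contains only terms in which three $a_i$ coincide, or in which $a_1=a_4$ and $a_2=a_3$. Fix $\bj$ and one of these five patterns. The value of any one $s_i$ then leaves at most two choices for $\bs$. By H\"older's inequality,
\[
|\rho_T|\le C\Big(\sum_jy_j\Big)^4,\qquad y_j=\Big(\sum_{s\in\Z_T}\|D_{s-j}^j\|^4\Big)^{1/4}.
\]
For every $m\ge0$ we have $\E y_j\le mT^{1/4}+T^{3/8}\|D_0^j1\{\|D_0^j\|>m\}\|_{8/3}$. Dominated convergence gives $\sum_j\E y_j=o(T^{3/8})$, so $\rho_T=o_P(T^{3/2})$. It remains to subtract $\|\hat r_0\|^2$ and to use Lemma~\ref{time}, Proposition~\ref{chaos}(b) and $\|N_0\|^2=o_P(T^{-1/2})$.
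\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{Step 1: the diagonal terms.} Represent the residues by $h\in(-T/2,T/2]$, and put $V_h=\hat r_h-N_h-r_h$ and $V_h'=\hat c_h-N_h'$. Then
\begin{align*}
\|\hat r_h\|^2-\|N_h\|^2&=\|r_h\|^2+2\langle r_h,\hat r_h-r_h\rangle+\|V_h\|^2+2\langle V_h,N_h\rangle,\\
|\hat c_h|^2-|N_h'|^2&=|V_h'|^2+2\operatorname{Re}(V_h'\overline{N_h'}).
\end{align*}
Let $q=4/3$ under (C1) and $q=2$ under (C2). We claim that
\begin{equation}\label{Vb}
\|V_h\|_q+\|V_h'\|_q\le C\sum_{l\equiv h,\ |l|<T}\beta_l,\qquad\beta_l=\frac{\kappa_{T,q}(l)+|l|\,\|r_l\|_\circ}T .
\end{equation}
At most two lags $l=s-t$ occur, and each occurs for $T-|l|$ consecutive values of $s$. The centered parts of $V_h$ and $V'_h$ are therefore controlled by $\kappa_{T,q}(l)/T$, using summation by parts for $V_h'$. Next, $\E V_h=\sum_l(1-|l|/T)r_l-r_h$, and $T-|l|\le|l|$ if $l\ne h$. For $\E V_h'$, a sum of $e^{i\omega_s}$ over $T-|l|$ consecutive $s$ has modulus at most $|l|$. This proves \eqref{Vb}.

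Under (C1), the family $\beta=(\beta_l)_{|l|<T}$ satisfies $|\beta|_{4/3}=o(T^{-1/4})$. Here we use $\sum_{|l|<T}|l|\|r_l\|_\circ=o(T^{3/4})$, which follows by dominated convergence. Hence $|V|_2\le|V|_{4/3}=o_P(T^{-1/4})$. H\"older's inequality and Proposition~\ref{chaos}(a) yield
\begin{equation}\label{small}
\sum_h\big(\|V_h\|^2+\|V_h\|\|N_h\|\big)=o_P(T^{-1/2}).
\end{equation}

Under (C2), \eqref{off} gives $\kappa_{T,2}(l)/T\le CT^{-1/2}$, and \eqref{Kbound} bounds $\kappa_{T,2}(l)/T$ by a fixed summable sequence. Dominated convergence and \eqref{bias} give $|\beta|_1\to0$ and $|\beta|_2^2=o(T^{-1/2})$. Also $\|N_h\|_2+\|N_h'\|_2\le CT^{-1/2}$ by \eqref{off} and summation by parts. Taking expectations proves \eqref{small} again. In both cases the same argument applies to $V'$ and $N'$.

\emph{Step 2: the linear term.} For an interval $J$ let $S_l(J)=\sum_{t\in J}(X_t\otimes X_{t-l}-r_l)$. Then $\sup_l\E\|S_l(J)\|\le C|J|^{1/q}$, by (C2), or by (C1) and \eqref{off}. For $1\le h\le T/2$,
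\[
T(\hat r_h-r_h)=S_h([0,T))-S_h([0,h))+S_{h-T}([0,h))+h(r_{h-T}-r_h).
\]
The lags $-h$ give the transposed expressions. We have $|1-w_h|\le Ch/T$ and $h\|r_h\|\|r_{h-T}\|\le h\|r_h\|^2+(T-h)\|r_{T-h}\|^2$. It follows that
\begin{multline*}
\E\Big|\sum_{h\not\equiv0}w_h\big(\|r_h\|^2+2\langle r_h,\hat r_h-r_h\rangle\big)-2\pi M_0^2-\frac{2\pi}T\sum_{t=0}^{T-1}Y_t\Big|\\
\le\frac CT\sum_{h\ge1}\min(h,T)^{1/q}\|r_h\|+\frac CT\sum_{h\ge1}\min(h,T)\|r_h\|^2 .
\end{multline*}
In both cases the first sum on the right is $o(\sqrt T)$ by dominated convergence. Under (C1) the second is at most a multiple of the first, since $\|r_h\|\le Ch^{-1/4}$. Under (C2) it is $o(\sqrt T)$ by \eqref{bias}. With Lemma~\ref{dec} we arrive at
\begin{equation}\label{exp}
\sqrt T(\M-M_0^2)=\frac1{\sqrt T}\sum_{t=0}^{T-1}Y_t+\frac{U_T}{2\pi}+o_P(1).
\end{equation}

\emph{Step 3: the variance.} For the array of $X$ we have $R_s^l=\E_{-\infty}(X_s\otimes X_{s+l})$. By (B) and \eqref{tail}, $\E(R_s^l\mid\K)=r_{-l}$. For $T\ge3$, the averages of $w_{s_1-s_2}^2$ and $w_{s_1-s_2}w_{s_1-s_3}$ over $\Q_T$ are $1/2$ and $0$. Proposition~\ref{var}(a) and Parseval's identity give, in probability,
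\[
\V_T\to2\sum_m\Big(\sum_l\langle r_{l+m},r_l\rangle\Big)^2=\frac1\pi\int_{-\pi}^\pi\|2\pi f_\omega\|^4d\omega=4\pi^2v_0^2 .
\]
Both parts of the theorem now follow from \eqref{exp} and Proposition~\ref{chaos}(c).\qed

\subsection{Proof of Theorem \ref{mds}}

Condition (A) holds with $D^0=X$ and $D^j=0$ otherwise. Thus $N_h=\hat r_h$ and $N_h'=\hat c_h$ for $h\not\equiv0$, and $N_0'=0$. Since $\bar X$ and $T^{-1}\sum_tX_te^{i\omega_t}$ are $O_P(T^{-1/2})$, we have
\begin{equation}\label{B}
B_T=|\hat c_0|^2+O_P(T^{-1}).
\end{equation}
Lemma~\ref{dec} becomes
\begin{equation}\label{exp2}
2\pi\sqrt T\,\M=U_T+\sqrt TB_T+o_P(1).
\end{equation}

Let $A_t=X_t\otimes X_t$ and $\hat A_t=(X_t-\bar X)\otimes(X_t-\bar X)$. Expanding the square in $\hat\sigma_T^2$ gives $\hat\sigma_T^2=\Lambda_T(\hat A,\hat A,\hat A,\hat A)$, and $\N_T(\hat A-A)\to0$ in probability. Also $\V_T=\Lambda_T(R^0,R^0,R^0,R^0)$ with $R_t^0=\E_{-\infty}A_t$. By \eqref{young}, \eqref{tail} and Proposition~\ref{var}(b), both $\hat\sigma_T^2$ and $\V_T$ equal $\sigma_T^2+o_P(1)$. Because $\|\Gamma\Gamma^*\|\le\|\Gamma\|^2$ and $2/3-3/\pi^2>1/3$,
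\begin{equation}\label{low}
2\|r_0\|^4+\frac13\sum_{\lambda\ne0}\|\Gamma_\lambda\|^4\le\sigma_T^2\le2\sum_\lambda\|\Gamma_\lambda\|^4<\infty.
\end{equation}
Proposition~\ref{chaos}(c), applied along subsequences on which $\sigma_T$ converges, gives $U_T/\sigma_T\dto N(0,1)$. This proves (b).

If \eqref{iff} holds, then $\sqrt TB_T\to0$ and $\sigma_T^2=2\|r_0\|^4=4\pi^2\cdot8\pi^2\|f_0\|^4$. So \eqref{exp2} gives \eqref{null}.

Conversely, assume \eqref{null}. By \eqref{exp2}, every subsequence has a further subsequence along which $\sigma_T\to\sigma$ and $(U_T,\sqrt TB_T)\dto(U,B)$. Here $B\ge0$, $U\sim N(0,\sigma^2)$ and $U+B\sim N(0,2\|r_0\|^4)$. Since $\E\arctan(U+B)=0=\E\arctan U$, we must have $B=0$ almost surely, and hence $\sigma^2=2\|r_0\|^4$. Now \eqref{B} and \eqref{low} give \eqref{iff}.\qed

\section{More technical details}\label{sec7}

\subsection{A multilinear inequality at the critical exponent}

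We use the following inequality. If $(d_a(c))_a$, $c\in\mathbb N$, are martingale differences for a common filtration with values in a separable Hilbert space, and $1<p,q<\infty$, then
\begin{equation}\label{bdg}
\E\Big(\sum_c\sup_n\Big\|\sum_{a\le n}d_a(c)\Big\|^q\Big)^{p/q}\le C_{p,q}\,\E\Big(\sum_c\Big(\sum_a\|d_a(c)\|^2\Big)^{q/2}\Big)^{p/q}.
\end{equation}
It follows from Theorem~1.1 of \citet{vy}, applied to the UMD Banach function space $\ell^q(\ell^2)$.

Fix arrays $D^{(1)},\dots,D^{(4)}$, signs $e_i\in\{\pm1\}$ and weights $b_i:\Z_T\to[-1,1]$. Let $E_1=H$, let $E_2,E_3,E_4$ be separable Hilbert spaces, and let $\pi_k:E_{k-1}\times H\to E_k$ be bilinear with $\|\pi_k(z,x)\|\le\|z\|\|x\|$. Put $\Pi_1(x)=x$ and $\Pi_k(x_1,\dots,x_k)=\pi_k(\Pi_{k-1}(x_1,\dots,x_{k-1}),x_k)$. For $\bj\in\mathbb N_0^k$ and a residue $c$ define
\[
Z_n^\bj(c)=\sum_{\substack{\bs\in\Z_T^k:\ \sum e_is_i\equiv c\\a_1<\dots<a_k\le n}}\ \prod_{i=1}^kb_i(s_i)\ \Pi_k\big(D_{a_1}^{(1),j_1},\dots,D_{a_k}^{(k),j_k}\big),\qquad\bar Z_n^\bj(c)=\sup_{m\le n}\|Z_m^\bj(c)\|,
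\]
where again $a_i=s_i-j_i$. Let $(q_1,q_2,q_3,q_4)=(8/3,4,8,\infty)$. Put $z_n^\bj=|\bar Z_n^\bj|_{q_k}$ for $k\le3$, and $z_n^\bj=\bar Z_n^\bj(0)$ for $k=4$.

\begin{lemma}\label{key}
There is an absolute constant $C$ such that, for $k\le4$ and all $T$ and $x>0$,
\[
\PP\Big(\sum_{\bj\in\mathbb N_0^k}z_T^\bj>(xT)^{3k/8}\prod_{i=1}^k\Theta(D^{(i)})\Big)\le\frac Cx .
\]
\end{lemma}
\begin{proof}
Let $p=8/3$. By homogeneity we may assume $\Theta(D^{(i)})=1$. Put $\theta_j^{(i)}=\|D_0^{(i),j}\|_p$ and $\theta_\bj=\prod_i\theta_{j_i}^{(i)}$, and discard the indices with $\theta_\bj=0$. The process
\[
\Phi_k(n)=\sum_{\bj\in\mathbb N_0^k}\theta_\bj^{1-p}(z_n^\bj)^p
\]
is adapted and non-decreasing. H\"older's inequality gives $\sum_\bj z_T^\bj\le\Phi_k(T)^{1/p}$. Moreover $\E\Phi_1(T)\le T$. It therefore suffices to show, for $k\ge2$ and $y>0$, that
\begin{equation}\label{ind}
\PP(\Phi_k(T)>xyT)\le\PP(\Phi_{k-1}(T)>y)+C/x,
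\end{equation}
and to apply this with $y=(xT)^{k-1}$.

Write $\bj=(\bj',j)$. The increment of $Z^\bj(c)$ at time $a=s-j$, $s\in\Z_T$, is
\[
b_k(s)\,\pi_k\big(Z_{a-1}^{\bj'}(c-e_ks),D_a^{(k),j}\big).
\]
Multiply it by the predictable factor $1\{\Phi_{k-1}(a-1)\le y\}$. This gives martingale differences $d_a(c)$. Let $\tilde z^\bj$ and $\tilde\Phi_k$ be the corresponding versions of $z_T^\bj$ and $\Phi_k(T)$. On the event $\{\Phi_{k-1}(T)\le y\}$ we have $\tilde\Phi_k=\Phi_k(T)$.

Let $\tau$ be the largest $n\le T$ with $\Phi_{k-1}(n)\le y$. If there is none, all $d_a(c)$ vanish, and we read quantities at time $\tau$ as zero. Pathwise,
\[
\sum_a\|d_a(c)\|^2\le\sum_{s\in\Z_T}\bar Z_\tau^{\bj'}(c-e_ks)^2\,\|D_{s-j}^{(k),j}\|^2 .
\]
The right side is a cyclic convolution, and $1+2/q_k=2/q_{k-1}+2/p$. By Young's inequality, the $\ell^{q_k}$-norm of its square root is at most $z_\tau^{\bj'}(\sum_s\|D_{s-j}^{(k),j}\|^p)^{1/p}$. Apply \eqref{bdg} with $q=q_k$ if $k\le3$, and to the single coordinate $c=0$ if $k=4$. We get
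\[
\E(\tilde z^\bj)^p\le C\,\E\Big[(z_\tau^{\bj'})^p\sum_s\|D_{s-j}^{(k),j}\|^p\Big].
\]
Summing with the weights $\theta_\bj^{1-p}$ gives
\[
\E\tilde\Phi_k\le C\,\E\Big[\Phi_{k-1}(\tau)\sum_j(\theta_j^{(k)})^{1-p}\sum_s\|D_{s-j}^{(k),j}\|^p\Big]\le CyT .
\]
Markov's inequality proves \eqref{ind}.
\end{proof}

\subsection{Proof of Proposition \ref{chaos}}

Part (a) is the case $k=2$ of Lemma~\ref{key}. We take for $\pi_2$ the tensor product or the inner product, and treat separately the two orders of $a_1,a_2$ and the real and imaginary parts.

\emph{Step 1: reduction to bounded arrays.} Extend $U_T$ and $W_T$ to four-linear forms by using the array $D^{(i)}$ in position $i$ of $\psi$. Write $w_{s_1-s_2}=\cos\omega_{s_1}\cos\omega_{s_2}+\sin\omega_{s_1}\sin\omega_{s_2}$.

Split $U_T$ according to the $24$ orders of the $a_i$. In every order, $\langle x_1,x_3\rangle\langle x_2,x_4\rangle$ has the form $\Pi_4$: each new vector is contracted with its partner if the partner is already present, and is appended as a tensor factor otherwise. So Lemma~\ref{key} applies with $k=4$.

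In $W_T$, fix $\bj$ and $s_1$. Then $s_4=s_1-j_1+j_4$. The sum over $s_2,s_3$ is a combination of tensors $Z_T(c)$ with $k=2$ and $c\equiv2s_1-j_1+j_4$. Each $c$ arises from at most two values of $s_1$. We apply H\"older's inequality in $s_1$ with exponents $8/3,8/3,4$, and then Lemma~\ref{key} with $k=1,1,2$.

For both forms we conclude that the absolute value exceeds $Cx^{3/2}\prod_i\Theta(D^{(i)})$ with probability at most $C/x$. By multilinearity, $U_T(D')\to U_T(D)$ and $W_T(D')\to W_T(D)$ in probability, uniformly in $T$, as $\Theta(D'-D)\to0$. The same holds for $\V_T$ by \eqref{young}.

Call an array \emph{simple} if $D^j=0$ for all $j$ above some $j_0$ and the remaining $D^j$ are bounded with values in a finite-dimensional subspace. Simple arrays are dense for $\Theta$: project and truncate $D_0^j$, and subtract the conditional expectation given $\G_{-1}$. Likewise $\eta_0$ can be approximated in $L^2$ by bounded martingale differences. From now on we therefore assume that $D$ is simple and $\eta_0$ is bounded.

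We need one moment bound. Let $(x_a)$ be $\R^d$-valued martingale differences whose moments of each order are bounded in $a$. Let $F$ be a polynomial of degree at most four in their coordinates, in which no monomial involves the same time $a$ twice. Suppose the coefficients are measurable for the initial $\sigma$-field and bounded by constants $c_\iota$. Then
\begin{equation}\label{poly}
\|F\|_q\le C_q\Big(\sum_\iota c_\iota^2\Big)^{1/2},\qquad q\ge2.
\end{equation}
Indeed, grouping the non-constant monomials by their latest time gives a martingale $\sum_a\langle x_a,F_a\rangle$. Its squared $L^q$-norm is at most $C\sum_a\|F_a\|_{2q}^2$ by \eqref{burk}, and \eqref{poly} follows by induction on the degree.

\emph{Step 2: proof of (b).} In coordinates, $T^{3/2}W_T$ is a finite sum of expressions $\sum w\,g_ax_bx'_{b'}$. Here $|w|\le1$ is a deterministic weight, $(g_a)$ is bounded, stationary and adapted, and $(x_b)$ and $(x_b')$ are bounded martingale differences. The indices lie in $[-j_0,T)$ and satisfy $b\ne b'$ and $2a\equiv b+b'+c$ for a fixed $c$. For fixed $m$ write
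\[
g_a=\E_{-\infty}g_a+\sum_{l=0}^{m-1}P_{a-l}g_a+(\E_{a-m}g_a-\E_{-\infty}g_a).
\]
The first part gives a polynomial with $O(T^2)$ bounded coefficients, which is $O_P(T)$ by \eqref{poly}. For each $l$, the variable $P_{a-l}g_a$ is a bounded martingale difference at time $a-l$. There are $O(T)$ terms with $a-l\in\{b,b'\}$, and the other terms sum to $O_P(T)$ by \eqref{poly}. For the last part, the sum over $b,b'$ has $L^2$-norm $O(\sqrt T)$ for each $a$. The total has $L^1$-norm at most $CT^{3/2}\|\E_{-m}g_0-\E_{-\infty}g_0\|_2$. Letting $T\to\infty$ and then $m\to\infty$ proves (b), by reverse martingale convergence.

\emph{Step 3: Gaussian replacement.} Let $\xi_a\in\R^d$ collect $\eta_a$ and the coordinates of $D_a^0,\dots,D_a^{j_0}$. Then $uU_T+vT^{-1/2}\sum_t\eta_t=F(\xi_{-j_0},\dots,\xi_{T-1})$, where $F$ is a polynomial as in \eqref{poly}. Its quartic coefficients are $O(T^{-3/2})$. A given time occurs in $O(T^2)$ quartic monomials, and two given times occur together in $O(T)$ of them.

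Put $\Sigma_a=\E_{-\infty}\xi_a\xi_a^\top$ and $G_a=\Sigma_a^{1/2}\zeta_a$, where the $\zeta_a$ are i.i.d.\ standard normal vectors, independent of everything else. Write
\[
F(\xi_{-j_0},\dots,\xi_{a-1},x,G_{a+1},\dots,G_{T-1})=F_a^0+\langle\nabla_a,x\rangle .
\]
Each mixed sequence consists of martingale differences for the filtration $\G_b\vee\sigma(\zeta_{b'}:b'\le b)$. So $\|\nabla_a\|_q=O(T^{-1/2})$ by \eqref{poly}. The variables $F_a^0$ and $\nabla_a$ are measurable for $\G_{a-1}\vee\sigma(\zeta_b:b>a)$. Given this $\sigma$-field, $\xi_a$ and $G_a$ are centered and $G_a$ has covariance $\Sigma_a$. Telescoping and Taylor's formula give
\[
\E e^{iF(\xi)}-\E e^{iF(G)}=-\frac12\sum_a\E\big[e^{iF_a^0}\,\nabla_a^\top(\xi_a\xi_a^\top-\Sigma_a)\nabla_a\big]+O(T^{-1/2}).
\]
Fix $m$, and delete from $F_a^0$ and $\nabla_a$ all monomials involving a time in $(a-m,a)$. By \eqref{poly}, this changes $F_a^0$ by $O(T^{-1/2})$ and $\nabla_a$ by $O(T^{-1})$ in every $L^q$. Each summand therefore changes by $O(T^{-3/2})$. After the deletion we may condition on $\G_{a-m}\vee\sigma(\zeta_b:b>a)$, which yields
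\[
\limsup_{T\to\infty}|\E e^{iF(\xi)}-\E e^{iF(G)}|\le C\|\E_{-m}\xi_0\xi_0^\top-\Sigma_0\|_2
\]
with $C$ independent of $m$. The right side tends to zero as $m\to\infty$.

\emph{Step 4: the Gaussian polynomial.} Condition on $\G_{-\infty}$, so that the $\Sigma_a$ are fixed and uniformly bounded. The Gaussian version of $T^{-1/2}\sum_t\eta_t$ has variance $T^{-1}\sum_t\E_{-\infty}\eta_t^2$, which tends to $\E\eta_0^2$ almost surely. We claim that the Gaussian version of $U_T$ has variance $\V_T+O(T^{-1})$.

Two terms indexed by $(\bj,\bs)$ and $(\bj',\bs')$ are uncorrelated unless $(a_i')$ is a permutation of $(a_i)$. The permutations $(12)(34)$, $(13)(24)$ and $(14)(23)$ preserve $\Q_T$ and $\psi$. We may thus require $a_1'=a_1$ and multiply by four. If $a_4'=a_2$ or $a_4'=a_3$, the two congruences determine $2(a_4-a_4')$ modulo $T$, which leaves $O(T^2)$ pairs.

There remain the cases $(a_i')=(a_1,a_2,a_3,a_4)$ and $(a_i')=(a_1,a_3,a_2,a_4)$. In the second case interchange the primed labels $2$ and $3$. In both cases we then have $s_i'=s_i+l_i$ with $l_i=j_i'-j_i$. For large $T$, the congruence for $\bs'$ means $l_1+l_4=l_2+l_3$. Up to $O(T^{-1})$, the primed weight equals $w_{s_1-s_2}$ in the first case and $w_{s_1-s_3}$ in the second. Dropping the restrictions that $s_i'\in\Z_T$ and that the $a_i$ be distinct affects $O(T^2)$ terms. Summing the covariances $\E_{-\infty}(D_{a_i}^{j_i}\otimes D_{a_i}^{j_i+l_i})$ over $j_i$ gives $R_{s_i}^{l_i}$. The two cases thus produce the two terms of $\Lambda_T$, and the claim follows.

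The Gaussian version of $U_T$ lies in the fourth Wiener chaos of $(\zeta_a)$. Its symmetric kernel $k_T$ has entries $O(T^{-3/2})$. Fixing $m\in\{1,2,3\}$ of the four arguments leaves $O(T^{3-m})$ non-zero entries. View $k_T$ as a matrix with $m$ row arguments and $4-m$ column arguments. It has operator norm $O(T^{-1/2})$ by Schur's test, and Hilbert--Schmidt norm $O(1)$. So the contractions satisfy $\|k_T\otimes_mk_T\|=O(T^{-1/2})$.

By \citet{np} and \citet{pt}, a sequence in a fixed chaos of order at least two with vanishing contractions, and a sequence in the first chaos, converge jointly to independent normal variables whenever their variances converge. Applying this along subsequences shows that, almost surely,
\[
\E(e^{iF(G)}\mid\G_{-\infty})-\exp\big(-(u^2|\V_T|+v^2\E\eta_0^2)/2\big)\to0 .
\]
Taking expectations and using Step~3 proves (c).\qed

\subsection{Proof of Proposition \ref{var}}

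(a) By multilinearity it suffices to show that $\Lambda_T\to0$ in probability when $\E(A_0^i\mid\K)=0$ for one $i$. By \eqref{young} we may assume that all four sequences are bounded with values in a finite-dimensional subspace. The vanishing conditional expectation is retained by subtracting $\E(\cdot\mid\K)$ from the approximant.

Expand the cosines and the indicator of $\Q_T$ in characters. Then $\Lambda_T$ is a fixed finite linear combination of sums
\[
\sum_{m\in\Z_T}\prod_{k=1}^4\hat g_k(\pm m+c_k),\qquad\hat g_k(m)=\frac1T\sum_{s\in\Z_T}e^{-i\omega_ms}g_k\circ\vartheta^s,
\]
where the $c_k$ are integers and $g_k$ is a bounded coordinate of $A_0^k$. By Parseval's identity each sum is at most $C\max_m|\hat g_i(m)|$ in modulus. The uniform Wiener--Wintner theorem [see \citet{bour} and \citet{assani}] states that $\sup_\lambda|T^{-1}\sum_{s<T}e^{-i\lambda s}g\circ\vartheta^s|\to0$ almost surely if $g$ is bounded and $\E(g\mid\K)=0$. This proves (a).

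(b) Interpolation between Bessel's inequality and $\|A_0[\lambda]\|\le\|A_0\|_1$ gives the Hausdorff--Young inequality
\begin{equation}\label{HY}
\Big(\sum_\lambda\|A_0[\lambda]\|^4\Big)^{1/4}\le\|A_0\|_{4/3}.
\end{equation}
So $\sigma_T^2$ is a continuous function of $A_0\in L^{4/3}$, uniformly in $T$. By (a) and \eqref{young} we may assume that $A_s=\sum_\lambda\Gamma_\lambda e^{i\lambda s}$ is a finite sum, with $\Gamma_\lambda^\top=\Gamma_\lambda$ and $\Gamma_{-\lambda}=\bar\Gamma_\lambda$. Frequencies are read modulo $2\pi$.

Expand $\Lambda_T$ in the frequencies $\lambda_1,\dots,\lambda_4$. Split $\Q_T$ according to $n\in\{-1,0,1\}$ in $s_4=s_2+s_3-s_1+nT$. The phase is
\[
(\lambda_1-\lambda_4)s_1+(\lambda_2+\lambda_4)s_2+(\lambda_3+\lambda_4)s_3+nT\lambda_4 .
\]
For fixed $n$, each of $s_1,s_2,s_3$ ranges over an interval when the other two are fixed. By summation by parts, the contribution is $O(T^{-1})$ unless $\lambda_1=\lambda_4=-\lambda_2=-\lambda_3=:\lambda$. In that case we have Riemann sums, and the contribution is
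\[
4\|\Gamma_\lambda\|^4\,\E[\cos^2(2\pi h)e^{inT\lambda}]+4\|\Gamma_\lambda\Gamma_\lambda^*\|^2\,\E[\cos(2\pi h)\cos(2\pi u)e^{inT\lambda}]+o(1).
\]
Here $x_1,h,u$ are independent and uniform on $[0,1)$, $x_3=x_1-u$ modulo $1$, and $n=1\{x_3<h\}-1\{x_1<h\}$. Given $(h,u)$, the variable $n$ takes each of the values $\pm1$ with probability $\mu=\min(h,1-h,u,1-u)$. Hence $e^{inT\lambda}$ may be replaced by $1-2\mu(1-\cos T\lambda)$. Formula \eqref{sigma} follows from
\begin{align*}
8\E[\mu\cos^2(2\pi h)]&=8\int_0^1h(1-h)\cos^2(2\pi h)\,dh=\frac23-\frac1{2\pi^2},\\
8\E[\mu\cos(2\pi h)\cos(2\pi u)]&=32\int_0^{1/2}\Big(\int_y^{1/2}\cos(2\pi h)\,dh\Big)^2dy=\frac2{\pi^2}.
\end{align*}
This completes the proof.\qed

\subsection{Proof of Theorem \ref{sharp}}

It suffices to take $H=\R$. For square integrable martingale differences, Lemma~\ref{time} and the argument for \eqref{B} give
\[
2\pi T^2\M=L_T+L_T'+O_P(T),\qquad T^2B_T=L_T+\sum_tX_t^4+O_P(T),
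\]
where
\[
L_T=\Big|\sum_tX_t^2e^{i\omega_t}\Big|^2-\sum_tX_t^4,\qquad L_T'=\sum_{\bs\in\Q_T,\ s_1\notin\{s_2,s_3\}}w_{s_1-s_2}X_{s_1}X_{s_2}X_{s_3}X_{s_4}.
\]

(a) Let the $X_t$ be i.i.d.\ and symmetric with $\PP(|X_0|>x)=x^{-\alpha}$ for $x\ge1$, where $q<\alpha<8/3$. The terms of $L_T'$ with four distinct indices have a sum of $L^2$-norm $O(T^{3/2})$. Those with exactly one of the relations $s_1=s_4$ and $s_2=s_3$ have a sum of $L^1$-norm $O(T\sqrt T)$. Those with both have a sum of $L^1$-norm $O(T)$. So $L_T'=O_P(T^{3/2})$.

Put $a=T^{2/\alpha}$ and fix $b>1$. Consider the event that exactly two of the $X_t^2$ exceed $a$, that both have $t\le T/8$, and that their values $x,y$ exceed $ba$. Its probability has a positive limit. Given this event and the two positions and values, the other variables are i.i.d.\ and conditioned on $X_t^2\le a$. Their sums $S=\sum X_t^2e^{i\omega_t}$ and $S'=\sum X_t^4$ satisfy $\E|S|^2+\E S'\le Ca^2$. So with conditional probability at least $1/2$ we have $|S|\le ca$ and $S'\le ca^2$, where $c$ does not depend on $b$. For large $b$ this gives
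\[
L_T\ge\sqrt2\,xy-2(x+y)ca-ca^2\ge a^2 .
\]
Since $a^2/T^{3/2}\to\infty$, the sequence $\sqrt T\M$ is not bounded in probability.

(b) Choose $3/8<b<1/q$ and let $T_k=2^{k!}$. Let $\upsilon$ be Haar distributed on the $2$-adic integers, and let the $\epsilon_t$ be i.i.d.\ symmetric signs independent of $\upsilon$. Put
\[
X_t=\epsilon_t\Big(1+\sum_{k\ge3}T_k^b\,1\{(t+\upsilon)\bmod T_k\le3\}\Big).
\]
This is a stationary sequence of martingale differences in $L^q$. It is ergodic, being a factor of the product of an ergodic rotation and a Bernoulli shift.

Take $T=T_k$. With probability tending to one, the summands of index larger than $k$ vanish for all $t\in\Z_T$. We condition on such a value of $\upsilon$. Then $|X_t|\sim T^b$ at four cyclically consecutive times, which we call peaks, and $|X_t|\le T^{o(1)}$ at all other times.

The terms of $L_T'$ with $s_1=s_4$ and $s_2=s_3$ sum to at most $T^{1+o(1)}$ in modulus. Every other term is centered and is correlated with only $O(1)$ terms. For $m\le3$, there are $O(T^{3-m})$ terms with exactly $m$ of the four indices at peaks. Their sum has $L^2$-norm at most $T^{mb+(3-m)/2+o(1)}\le T^{3/2+o(1)}=o(T^{4b})$. At most $64$ terms have all four indices at peaks. Hence, for a fixed constant $C$,
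\[
T^2|2\pi\M-B_T|\le CT^{4b}
\]
with probability tending to one. The term of $\hat\sigma_T^2$ with all four indices at one peak shows that $T^3\hat\sigma_T^2\ge T^{8b}$ with probability tending to one. Along $T_k$, the statistic in \eqref{piv} thus lies in $[-C,C]$ with probability tending to one. This excludes a standard normal limit.\qed

\subsection{Proof of Proposition \ref{shift}}

The $\sigma$-field $\G_{-\infty}$ is trivial, so (B) holds. As in Section~\ref{sec4}, a prime denotes replacement of $\epsilon_0$. Jensen's inequality gives $\|P_0\xi\|_q\le\|\xi-\xi'\|_q$, which proves (A) in both cases.

(a) Omit the subscript $8/3$ from $\delta$ and $\Delta$. By Jensen's inequality, $\|D_a^j-(D_a^j)'\|_{8/3}\le2\delta(a+j)$. For $l\ge0$, the variable $K_{m+l,m}=\sum_{j\ge0}D_{m-j}^{j+l}\otimes D_{m-j}^j$ is $\G_m$-measurable, and
\[
\sum_{m\ge0}\|P_0K_{m+l,m}\|_{\circ,4/3}\le C\sum_{m,j\ge0}\big[\delta(m+l)\delta(j)+\delta(j+l)\delta(m)\big]\le C\Delta(l).
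\]
Write $K_{t+l,t}-r_l=\sum_{m\ge0}P_{t-m}K_{t+l,t}$ and apply \eqref{burk} and the remark after it for each $m$. This shows that $\kappa_{n,4/3}(l)\le Cn^{3/4}\Delta(l)$, and that $\kappa_{n,4/3}(l)=o(n^{3/4})$ for fixed $l$. Negative $l$ follow by transposition. Dominated convergence gives the first part of (C1). The second part follows from \eqref{Kbound} and H\"older's inequality:
\[
\sum_{l\ge1}l^{1/4}\|r_l\|_\circ\le C\sum_{j\ge1}j^{1/4}\delta(j)\le C\sum_{l\ge1}l^{-3/4}\Delta(l)<\infty .
\]

(b) For $l\ge0$ we have $\|P_0(X_m\otimes X_{m-l})\|_{\circ,2}\le C(\delta_4(m)+\delta_4(m-l))$, where $\delta_4(j)=0$ for $j<0$. The sum over $m$ is bounded uniformly in $l$. Together with \eqref{burk} and \eqref{bias}, this gives (C2). It also gives $\sum_m\|P_0Y_m\|_2<\infty$. With $\eta_t=\sum_{m\ge0}P_tY_{t+m}$ we obtain
\[
\Big\|\sum_{t=0}^{T-1}(Y_t-\eta_t)\Big\|_2\le\sum_{m\ge0}\sqrt{2\min(m,T)}\,\|P_0Y_m\|_2=o(\sqrt T).
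\]
Finally, $\E\eta_0^2=\sum_t\operatorname{Cov}(Y_0,Y_t)$ by the orthogonality of the projections $P_a$.\qed

\end{document}
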